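\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the error bound criterion\\ for piecewise affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extending a theorem of Gowda, Dolgopolik characterised by an inclusion of recession cones the piecewise affine functions
that have an error bound on a given finite union of polyhedral sets. We give a short constructive proof of this
criterion. The only result it quotes is that a polyhedral set is generated by finitely many points and directions. The
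proof works in any norm and yields an explicit constant. Hoffman's bound, Robinson's bound, and Dolgopolik's theorem on
systems of piecewise affine equalities and inequalities follow as corollaries.
\end{abstract}

\section{Introduction}

An error bound estimates the distance to the solution set of a system by a multiple of its residual (see the survey
\cite{Pang}). Hoffman \cite{Hoffman} proved that a consistent system of linear inequalities has such a bound on the
whole space. For nonconvex piecewise affine systems the bound survives where the residual is small, as Robinson showed
in \cite{Robinson}, but it can fail globally. Gowda \cite{Gowda} characterised its global validity by means of the
recession function. Dolgopolik \cite[Thm.~9]{Dolgopolik} extended the characterisation to finite unions $V$ of
polyhedral sets: a piecewise affine function $f$ with nonempty $S(f) = \{ x \mid f(x) \le 0 \}$ has an error bound on
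$V$ if and only if
\[
  S([f]_+^{\infty}) \cap 0^+ V \subseteq 0^+ S(f).
\]
Here $[f]_+^{\infty}$ is the recession function of $\max\{ f, 0 \}$ and $0^+$ denotes the recession cone.

Our goal is a simpler proof of this theorem. The argument in \cite{Dolgopolik} rests on the min-max representation
theorem of Gorokhovik and Zorko \cite{GorokhovikZorko}, the theorems of Hoffman and Motzkin, and seven lemmas. One of
these is a distance estimate for polyhedral cones, proved with subdifferentials, polar cones and Carath\'eodory's
theorem. Of all these tools we keep only Motzkin's theorem, and only in one direction. We write a point $x$ in terms of
the generators of a polyhedral set on which $[f]_+$ is affine. We then delete the directions along which $[f]_+$ grows,
and replace the points at which it is positive by a single point of $S(f)$. The result lies in $S(f)$, and its distance
from $x$ is bounded term by term by a multiple of $[f]_+(x)$. This also bypasses a step of the original argument that is
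not valid as stated (Example~\ref{ex:Gap}).

Moving weight from nonoptimal generators to an optimal one is not a new idea. It is a familiar way to see that linear
programs have weak sharp minima, a fact going back to Mangasarian and Meyer \cite{MangasarianMeyer}; for a recent
estimate in terms of vertex values see \cite[Lemma~1]{DentesLu}. What we add is that the same move handles the pieces
that contain no solution at all, if the replacement point is taken outside the piece, from a fixed finite subset of
$S(f)$. The recession condition is exactly what makes this possible.

Another closely related work is that of Zheng and Ng \cite{ZhengNg}. They derive bounded and global metric subregularity
of piecewise linear multifunctions, relative to piecewise linear sets, from a comparison of two nonnegative piecewise
linear functions with nested zero sets. To obtain the criterion from such a comparison, one would pass to a polyhedral
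norm, show that the distance to $S(f)$ is then piecewise affine, and work with the pieces of both functions. None of
these steps occurs below. We did not have access to the full texts of \cite{Gowda,ZhengNg}, so our detailed comparison
of proofs is with \cite{Dolgopolik} only.

Section~\ref{sect:Prelim} fixes the terminology, and Section~\ref{sect:Recession} records some elementary facts about
recession. The criterion is proved in Subsection~\ref{subsect:Main}. Subsection~\ref{subsect:Other} and
Section~\ref{sect:Systems} deduce from it results of \cite{Dolgopolik} on other sets and on systems of constraints.

\section{Preliminaries}
\label{sect:Prelim}

Throughout, $\| \cdot \|$ is an arbitrary norm on $\mathbb{R}^d$ and $\dist(x, Q) = \inf_{y \in Q} \| x - y \|$.
\textit{The recession cone} of a set $Q \subseteq \mathbb{R}^d$ is
\[
  0^+ Q = \{ z \in \mathbb{R}^d \mid \exists x \in Q \colon x + \lambda z \in Q \enspace \forall \lambda \ge 0 \}.
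\]
A \textit{polyhedral} set is the solution set of a finite system of linear inequalities $A x \le b$. We use the
following textbook result \cite[Thm.~19.1]{Rockafellar}.

\begin{theorem}[Minkowski, Motzkin] \label{thrm:Generators}
For every nonempty polyhedral set $P$ there are finitely many points $p_i$, $i \in I$, and directions $z_j$, $j \in J$,
such that $P$ consists precisely of the vectors
\begin{equation} \label{eq:Generators}
  x = \sum_{i \in I} \alpha_i p_i + \sum_{j \in J} \beta_j z_j, \qquad
  \alpha_i \ge 0, \quad \beta_j \ge 0, \quad \sum_{i \in I} \alpha_i = 1.
\end{equation}
\end{theorem}

\begin{definition}
A map $F \colon \mathbb{R}^d \to \mathbb{R}^m$ is \textit{piecewise affine} if $\mathbb{R}^d$ is covered by finitely
many polyhedral sets, called \textit{pieces}, on each of which $F$ agrees with an affine map.
\end{definition}

In \cite{Dolgopolik} the pieces are also required to have nonempty disjoint interiors, which we shall not need. The sum
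and the maximum of two real-valued piecewise affine functions are piecewise affine: intersect their pieces and, for the
maximum, split each intersection according to which of the two affine functions is larger.

For $f \colon \mathbb{R}^d \to \mathbb{R}$ put $S(f) = \{ x \mid f(x) \le 0 \}$ and $[f]_+ = \max\{ f, 0 \}$. We say
that $f$ has \textit{an error bound} on a set $V$ if for some $\tau > 0$
\begin{equation} \label{eq:ErrorBound}
  \tau \dist(x, S(f)) \le [f]_+(x) \quad \forall x \in V.
\end{equation}
The error bound is \textit{global} if $V = \mathbb{R}^d$.

\section{Recession function and lower $0$-level set}
\label{sect:Recession}

A piecewise affine map $F$ is Lipschitz continuous, because every segment splits into finitely many subsegments, each
lying in one piece. Similarly, every ray eventually stays in one piece, so $\lambda \mapsto F(\lambda z)$ is affine for
large $\lambda$. Its slope $F^{\infty}(z) = \lim_{\lambda \to +\infty} F(\lambda z) / \lambda$ defines
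\textit{the recession function} of $F$. By Lipschitz continuity the origin of the ray is irrelevant:
\begin{equation} \label{eq:RecFunc}
  F^{\infty}(z) = \lim_{\lambda \to +\infty} \frac{F(x + \lambda z)}{\lambda} \quad \forall x, z \in \mathbb{R}^d.
\end{equation}

From here to the end of Section~\ref{sect:ErrorBounds}, $f \colon \mathbb{R}^d \to \mathbb{R}$ is piecewise affine and
$S(f) \ne \emptyset$. Since $S(f)$ meets each piece in a polyhedral set, it is a finite union of nonempty polyhedral
sets $S_k = \{ x \mid A_k x \le b_k \}$. Pick one point $s_k$ in each $S_k$, and let $T$ be the finite set of these
points. The next lemma is standard.

\begin{lemma} \label{lem:Recession}
For $z \in \mathbb{R}^d$ the following are equivalent:
\begin{enumerate}
\item[(a)] $z \in 0^+ S(f)$;
\item[(b)] $y_n / \lambda_n \to z$ for some $y_n \in S(f)$ and $\lambda_n \to +\infty$;
\item[(c)] there is $s \in T$ such that $s + \lambda z \in S(f)$ for all $\lambda \ge 0$.
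\end{enumerate}
\end{lemma}

\begin{proof}
The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) follow from the definition of $0^+$. If (b) holds, then some $S_k$
contains $y_n$ for infinitely many $n$. Dividing $A_k y_n \le b_k$ by $\lambda_n$ and passing to the limit gives
$A_k z \le 0$, so (c) holds with $s = s_k$.
\end{proof}

\section{Nonlocal error bounds}
\label{sect:ErrorBounds}

\subsection{Error bounds on finite unions of polyhedral sets}
\label{subsect:Main}

\begin{theorem}[{Dolgopolik \cite[Thm.~9]{Dolgopolik}}] \label{thrm:Main}
A piecewise affine function $f$ with $S(f) \ne \emptyset$ has an error bound on a finite union $V$ of polyhedral sets if
and only if
\begin{equation} \label{eq:Criterion}
  S([f]_+^{\infty}) \cap 0^+ V \subseteq 0^+ S(f).
\end{equation}
\end{theorem}

\begin{proof}
Put $g = [f]_+$. This function is piecewise affine, $g \ge 0$, $g^{\infty} \ge 0$, and $S(f)$ is the zero set of $g$.

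\textbf{Necessity.} Let $g^{\infty}(z) = 0$ and $x + \lambda z \in V$ for all $\lambda \ge 0$. Let $y_n$ be a point of
$S(f)$ nearest to $x + n z$. By \eqref{eq:ErrorBound} and \eqref{eq:RecFunc},
\[
  \tau \frac{\| x + n z - y_n \|}{n} \le \frac{g(x + n z)}{n} \to 0.
\]
Thus $y_n / n \to z$, and $z \in 0^+ S(f)$ by Lemma~\ref{lem:Recession}.

\textbf{Sufficiency.} The set $V$ is a finite union of nonempty polyhedral sets on each of which $g$ is affine, so it
suffices to prove an error bound on one such set $P$. Let $p_i$, $z_j$ be its generators from
Theorem~\ref{thrm:Generators}. If $z$ is a nonnegative combination of the $z_j$, then the rays $p_i + \lambda z$,
$\lambda \ge 0$, lie in $P$. Hence $z \in 0^+ V$ and, by \eqref{eq:RecFunc}, $g^{\infty}(z)$ is the value at $z$ of the
linear part of $g|_P$. Consequently, for every $x$ of the form \eqref{eq:Generators},
\begin{equation} \label{eq:Value}
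  g(x) = \sum_{i \in I_+} \alpha_i g(p_i) + \sum_{j \in J_+} \beta_j g^{\infty}(z_j),
\end{equation}
where $I_+ = \{ i \in I \mid g(p_i) > 0 \}$ and $J_+ = \{ j \in J \mid g^{\infty}(z_j) > 0 \}$. Let $D$ be the diameter
of the finite set $T \cup \{ p_i \mid i \in I \}$, and choose $\tau > 0$ so that
\begin{equation} \label{eq:Constant}
  \tau D \le g(p_i) \quad \forall i \in I_+, \qquad \tau \| z_j \| \le g^{\infty}(z_j) \quad \forall j \in J_+.
\end{equation}

Given $x \in P$, written as in \eqref{eq:Generators}, put
\[
  z = \sum_{j \notin J_+} \beta_j z_j, \qquad
  y = \sum_{i \in I_+} \alpha_i s + \sum_{i \notin I_+} \alpha_i p_i + z,
\]
where $s$ is chosen as follows to ensure that $y \in S(f)$.
\begin{itemize}
\item If $I_+ \ne I$, take $s = p_i$ for some $i \notin I_+$. Then $y$ has the form \eqref{eq:Generators} with no weight
on $I_+$ or $J_+$, so $g(y) = 0$ by \eqref{eq:Value}.

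\item If $I_+ = I$, then $y = s + z$. We have $z \in 0^+ V$ and
$g^{\infty}(z) = \sum_{j \notin J_+} \beta_j g^{\infty}(z_j) = 0$, so $z \in 0^+ S(f)$ by \eqref{eq:Criterion}.
Lemma~\ref{lem:Recession} provides $s \in T$ with $s + z \in S(f)$.
\end{itemize}
In both cases $\| p_i - s \| \le D$ for all $i$. Therefore \eqref{eq:Constant} and \eqref{eq:Value} give
\[
  \tau \dist(x, S(f)) \le \tau \| x - y \|
  \le \sum_{i \in I_+} \alpha_i \tau \| p_i - s \| + \sum_{j \in J_+} \beta_j \tau \| z_j \| \le g(x). \qedhere
\]
\end{proof}

The necessity part made no use of the structure of $V$, so an error bound on any set $V$ implies \eqref{eq:Criterion}.
The first example below shows that the constant given by \eqref{eq:Constant} can be optimal. Both examples use the
Euclidean plane and functions taken from \cite{Dolgopolik}.

\begin{example}
Let $f(x) = \min\{ \max\{ 0, x^{(1)} \}, \max\{ 1, x^{(1)} - 1 \} \}$ and $V = \mathbb{R}^2$. Then
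$S(f) = \{ x \mid x^{(1)} \le 0 \}$, and we may take $T = \{ 0 \}$. The strip $1 \le x^{(1)} \le 2$, on which $f = 1$,
is generated by the points $(1, 0)$, $(2, 0)$ and the directions $(0, \pm 1)$. Here the second case of the proof
applies, with $y = (0, x^{(2)})$, $D = 2$ and $\tau = 1/2$. The same $\tau$ satisfies \eqref{eq:Constant} for the
obvious generators of the other three pieces, and the point $(2, 0)$ shows that it cannot be increased.
\end{example}

\begin{example} \label{ex:Gap}
The proof in the arXiv text of \cite{Dolgopolik} uses the identity $0^+(X \cap V) = 0^+ X \cap 0^+ V$ for finite unions
of polyhedral sets, which can fail when some of these sets are disjoint. It leads to Lemma~7 there: if $f = \min_k f_k$
with convex piecewise affine $f_k$ and $f_k^* = \inf f_k$, then $f$ has an error bound on $V$ exactly when
$0^+(S(f_k - f_k^*) \cap V) \subseteq 0^+ S(f)$ for all $k$ with $f_k^* > 0$. Take
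\[
  f_1(x) = \max\{ 0, x^{(1)} \}, \quad f_2(x) = 1 + |x^{(2)}|, \quad V = \{ 0 \} \cup \{ x \mid x^{(2)} = 1 \}.
\]
The inclusion holds, since $f_1^* = 0$ and $S(f_2 - 1) \cap V = \{ 0 \}$. Yet $f(t, 1) = 2$ and
$\dist((t, 1), S(f)) = t$ for $t \ge 2$, so there is no error bound on $V$. Theorem~\ref{thrm:Main} itself gives the
right answer, as $z = (1, 0)$ violates \eqref{eq:Criterion}.
\end{example}

\subsection{Error bounds on other sets: consequences}
\label{subsect:Other}

The following statements are proved in \cite{Dolgopolik} before the criterion. We obtain them from it.

\begin{corollary}[{\cite[Thm.~5 and Cor.~1]{Dolgopolik}}] \label{crlr:Bounded}
An error bound for $f$ holds on each bounded set. It holds globally if $f$ is positively homogeneous.
\end{corollary}

\begin{proof}
A bounded set lies in a cube $V$, and $0^+ V = \{ 0 \}$. If $f$ is positively homogeneous, then $S(f)$ is a closed cone
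and $S([f]_+^{\infty}) = S(f) \subseteq 0^+ S(f)$. In both cases \eqref{eq:Criterion} holds.
\end{proof}

The next result is Dolgopolik's refinement of Robinson's bound. For a single function $f_k$ it is Hoffman's bound for a
fixed system of inequalities.

\begin{corollary}[{\cite[Thm.~4]{Dolgopolik}}]
Suppose that $f = \min_k f_k$ and $f_k(x) = \max_l (a_{kl} + \langle v_{kl}, x \rangle)$, with finite index sets. Let
$\rho$ be the least positive number among the $f_k^* = \inf f_k$, or $+\infty$ if there is none. Then $f$ has an error
bound on $\{ x \mid f(x) < \rho \}$.
\end{corollary}

\begin{proof}
Deleting the $f_k$ with $f_k^* > 0$ changes neither $S(f)$ nor the values of $f$ on the set in question. So it suffices
to prove a global error bound when all $f_k^* \le 0$. Formula \eqref{eq:Value}, whose derivation did not use
\eqref{eq:Criterion}, shows that $[f_k]_+$ attains its infimum over each of its pieces at a generating point. Hence
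every $S(f_k)$ is nonempty. If $[f]_+^{\infty}(z) = 0$, then
$\min_k \max_l \langle v_{kl}, z \rangle = f^{\infty}(z) \le 0$, so $z \in 0^+ S(f_k) \subseteq 0^+ S(f)$ for some $k$.
Theorem~\ref{thrm:Main} applies.
\end{proof}

Below, cones need not be closed or convex, and $\cl \cone V$ is the smallest closed cone containing $V$. A function is
\textit{coercive} on $V$ if it tends to $+\infty$ as $\| x \| \to +\infty$ within $V$.

\begin{corollary}[{\cite[Thms.~6 and 7]{Dolgopolik}}] \label{crlr:Growth}
For an unbounded set $V$, the condition
\begin{equation} \label{eq:Growth}
  \liminf_{\| x \| \to +\infty, \, x \in V} \frac{f(x)}{\| x \|} > 0
\end{equation}
implies that $f$ has an error bound on $V$. This condition holds in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ has an error bound on $V$ and $0^+ S(f) \cap \cl \cone V = \{ 0 \}$;
\item[(b)] $V$ is a cone on which $f$ is coercive.
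\end{enumerate}
\end{corollary}

\begin{proof}
For large $\| x \|$ one has $\dist(x, S(f)) \le 2 \| x \|$. So \eqref{eq:Growth} gives an error bound on the part of $V$
outside some ball, and Corollary~\ref{crlr:Bounded} gives one on the ball.

Suppose that \eqref{eq:Growth} fails, and put $g = [f]_+$. Then there are $x_n \in V$ such that
$\lambda_n = \| x_n \| \to +\infty$, $g(x_n) / \lambda_n \to 0$, and $u_n = x_n / \lambda_n$ converges to a unit vector
$z \in \cl \cone V$.

In case (a), points $y_n \in S(f)$ nearest to $x_n$ satisfy $y_n / \lambda_n \to z$. By Lemma~\ref{lem:Recession},
$z \in 0^+ S(f)$, a contradiction.

In case (b), Lipschitz continuity gives $g^{\infty}(z) = \lim g(x_n) / \lambda_n = 0$, so $g(\lambda z)$ is constant for
large $\lambda$. Put $\mu_n = (\| u_n - z \| + 1/n)^{-1} \to +\infty$. The points $\mu_n u_n \in V$ have norm $\mu_n$
and lie within distance $1$ of $\mu_n z$. Hence $g$ is bounded on them, contrary to coercivity.
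\end{proof}

\section{Error bounds for piecewise affine systems}
\label{sect:Systems}

We finish with the theorem in which \cite{Dolgopolik} collects its results. Given piecewise affine maps
$F \colon \mathbb{R}^d \to \mathbb{R}^m$ and $G \colon \mathbb{R}^d \to \mathbb{R}^n$ and any norm on $\mathbb{R}^m$,
put
\[
  \varphi(x) = \| F(x) \| + \sum_{i = 1}^n [G_i]_+(x), \qquad \Omega = \{ x \mid F(x) = 0, \: G(x) \le 0 \}.
\]
The limit $\varphi^{\infty}(z) = \lim_{\lambda \to +\infty} \varphi(\lambda z) / \lambda$ exists, since $F^{\infty}$ and
$G^{\infty}$ do.

\begin{theorem}[{Dolgopolik \cite[Thm.~10]{Dolgopolik}}]
Suppose that $\Omega \ne \emptyset$ and $V \subseteq \mathbb{R}^d$. Each of the following assumptions implies that
$\tau \dist(x, \Omega) \le \varphi(x)$ for some $\tau > 0$ and all $x \in V$:
\begin{enumerate}
\item $V$ is bounded;
\item $V$ is unbounded and $\liminf_{\| x \| \to +\infty, \, x \in V} \varphi(x) / \| x \| > 0$;
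\item $V$ is a cone on which $\varphi$ is coercive;
\item $F$ and $G$ are positively homogeneous;
\item $S(\varphi^{\infty}) \cap 0^+ V \subseteq 0^+ \Omega$, and $V$ is a finite union of polyhedral sets.
\end{enumerate}
Conversely, such a bound always implies the inclusion in 5. If $V$ is unbounded and
$0^+ \Omega \cap \cl \cone V = \{ 0 \}$, it also implies 2, and hence the coercivity of $\varphi$ on $V$.
\end{theorem}

\begin{proof}
Changing the norm on $\mathbb{R}^m$ changes $\varphi$ and $\varphi^{\infty}$ by factors lying between two positive
constants, which affects none of the assertions. For the maximum norm, $\varphi$ is a nonnegative piecewise affine
function with $S(\varphi) = \Omega$. Now Corollary~\ref{crlr:Bounded} covers 1 and 4, as well as the case of a bounded
cone in 3. Corollary~\ref{crlr:Growth} covers 2, the rest of 3, and the last assertion. Theorem~\ref{thrm:Main} and the
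observation after its proof cover 5 and the necessity of the inclusion.
\end{proof}

\end{document}
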